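# Optimal Finite-Dimensional Matrix Product Forms for the Exclusive Queueing Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arita and Yanagisawa [1] wrote the stationary state of the exclusive queueing process with parallel update in a matrix product form. Their matrices are two-dimensional when the hopping probability $p$ is 1, and infinite-dimensional otherwise. For $0<p<1$ we determine, to leading order in the exponent, the smallest $\ell^1$ error $\varepsilon_d$ attainable with site-independent $d\times d$ matrices. Strictly below the critical line, $\varepsilon_d^{1/d}$ converges to the hyperbolic capacity of an explicit plane set. On the straight part of the critical line, where the stationary state still exists, $\ln(1/\varepsilon_d)\sim\sqrt{2\pi\kappa d}$ with $\kappa=\arctan(1/\sqrt2)$, independently of the parameters. On this part of the line, matrices with nonnegative entries reach only an error polynomial in $1/d$.

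## 1 Introduction

Matrix product forms have been a standard description of nonequilibrium stationary states since Derrida, Evans, Hakim and Pasquier solved the open totally asymmetric simple exclusion process (TASEP) [2, 3]. The matrices are usually infinite. Finite-dimensional representations are known for special parameter values [4].

Let us recall the situation for queues. The stationary state of the M/M/1 queue is geometric, so it is a product of $1\times1$ matrices. The exclusive queueing process [5] lets the customers move as in the TASEP. Arita and Yanagisawa [1] found its stationary state for the parallel update, using the algebra of [6]. Later work has mainly concerned its dynamics [7]. For $p=1$, matrices of size $2\times2$ suffice. For $0<p<1$ no finite size suffices, because the generating function of the length is irrational.

In this paper, we find how close finite matrices can come when $0<p<1$. Let $\alpha$ be the entry probability and $\alpha_c$ its critical value. Let $\varepsilon_d$ be the least $\ell^1$ error of a site-independent form of dimension $d$. We prove

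$$
\varepsilon_d=\begin{cases}\rho^{\,d+o(d)} & \text{for } 0<\alpha<\alpha_c,\\[2pt] \exp\!\big[-(1+o(1))\sqrt{2\pi\kappa d}\,\big] & \text{on the straight part of the critical line,}\end{cases}
$$

where $\rho$ is defined in (9) and $\kappa=\arctan(1/\sqrt2)$. Thus accuracy $\varepsilon$ on the straight part costs a dimension $\sim\ln^2(1/\varepsilon)/(2\pi\kappa)$. We also show that nonnegative matrices need a dimension polynomial in $1/\varepsilon$ there.

The closest earlier work concerns the open TASEP. Temme and Verstraete [8] studied nonnegative forms and bounded the error of truncating them. Johnson, Clark and Jaksch [9] found numerically that signed factorizations outperform the available nonnegative algorithms. Gaps between the two classes are known for exact representations of specially constructed tensors [10]. Approximations of open exclusion processes by particular simpler measures appear in [11]. For weighted automata, there are general $\ell^2$ bounds and an optimal theory for one-letter alphabets [12]. We know of no earlier determination of the optimal rate for an exclusion process.

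Our methods have several sources. Capacity rates and root-exponential rates are classical in one-variable rational approximation [13], and our nodes follow the tapered clustering discussed in [14]. The lower bound starts from the Hankel rank criterion [15]. The construction uses the $G$ and $R$ operators of quasi-birth-and-death processes [16], here with values in an algebra of words. For nonnegative matrices we use the reduced particle-number fluctuations of the maximal-current phase [17], together with an entropy count over scales in the spirit of [18].

Section 2 defines the model and the error, and Section 3 rewrites the stationary state. Sections 4 and 5 treat $\alpha<\alpha_c$ and $\alpha=\alpha_c$. Section 6 treats nonnegative matrices, and Section 7 concludes. The longer derivations are in the Appendices.

## 2 Model

Sites are numbered $1,2,\dots$ from right to left. In each time step the following happen simultaneously and independently.

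- With probability $\alpha$, a particle enters just behind the leftmost particle, or at site 1 if the system is empty.
- Each particle with an empty right neighbor hops there with probability $p$.
- A particle at site 1 leaves with probability $\beta$.

The state space $S$ consists of the empty word and the binary words beginning with 1. We read words $u=u_1\cdots u_L$ from left to right and write $|u|=L$.

Throughout, $0<p<1$, $0<\beta\le1$ and $\alpha>0$. Put

$$
q=\sqrt{1-p},\qquad \xi=\frac{\alpha}{p(1-\alpha)},\qquad s=\xi(1+q)^2,\qquad \mu=\frac{p-\beta}{q\beta}.
$$

By [1], a stationary state $P$ exists exactly when

$$
\begin{cases}\alpha\le\alpha_c=(1-q)/2, & \beta>1-q,\\ \alpha<\alpha_c=\beta(p-\beta)/(p-\beta^2), & \beta\le1-q.\end{cases}\tag{1}
$$

In the first case $-q\le\mu<1$, and the condition reads $s\le1$. In the second case $\mu\ge1$, and it reads $\xi(1+q\mu)(1+q/\mu)<1$. We assume (1). Then $s<1$ except on the *straight part* $\alpha=\alpha_c$, $\beta>1-q$, where $s=1$.

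A matrix product form of dimension $d$ is a function

$$
\tilde P(u)=\langle\tilde W|\tilde X_{u_1}\cdots\tilde X_{u_L}|\tilde V\rangle
$$

with complex $d\times d$ matrices $\tilde X_0,\tilde X_1$. It need not be positive or normalized. We define

$$
\varepsilon_d=\inf_{\tilde P}\sum_{u\in S}|P(u)-\tilde P(u)|.
$$

We write $\varepsilon_d^+$ for the infimum over matrices and vectors with nonnegative entries. Both sequences are nonincreasing. Constants $c,C>0$ may depend on the model parameters and on auxiliary quantities that have been fixed.

## 3 Stationary state

Let $|h\rangle$, $h\ge0$, be the standard basis of $\ell^2$. We call $h$ the level. The solution in [1, Appendix B] is built from

$$
D_1=\begin{pmatrix}\frac p\beta-p& q\sqrt{\frac p\beta}&&\\ &q^2&q&\\ &&q^2&\ddots\\ &&&\ddots\end{pmatrix},\qquad
E_1=\begin{pmatrix}0&&&\\ q\sqrt{\frac p\beta}&q^2&&\\ &q&q^2&\\ &&\ddots&\ddots\end{pmatrix}.
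$$

With $T=D_1+E_1+p$, they satisfy

$$
D_1E_1=q^2T,\qquad \langle0|E_1=0,\qquad (D_1+p)|0\rangle=\tfrac p\beta|0\rangle. \tag{2}
$$

The stationary weight of a word of length $L$ is $\xi^L$ times a product of the block matrices $\left(\begin{smallmatrix}D_1&0\\D_2&0\end{smallmatrix}\right)$ for 1 and $\left(\begin{smallmatrix}E_1&E_2\\0&0\end{smallmatrix}\right)$ for 0. The product is taken between $(\langle0|,\langle W_2|)$ and $(|0\rangle,|V_2\rangle)$, where $E_2D_2=pT$, $\langle W_2|D_2=p\langle0|$ and $E_2|V_2\rangle=p|0\rangle$.

Note that $E_1D_1+pT=(E_1+p)(D_1+p)$. Multiplying out the blocks, we see that a maximal run $1^k$ contributes $D_1^{k-1}(D_1+p)$ and a maximal run $0^k$ contributes $(E_1+p)E_1^{k-1}$; compare [19]. Also $(D_1+p)(E_1+p)=T$. We therefore set

$$
M_{00}=\xi E_1,\qquad M_{01}=\xi,\qquad M_{10}=\xi T,\qquad M_{11}=\xi D_1.
$$

For every nonempty word, let $M(u)=M_{u_1u_2}\cdots M_{u_{L-1}u_L}$ and $F(u)=\langle0|M(u)|0\rangle$. With $Z$ the normalization constant, $P(\emptyset)=1/Z$ and

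$$
P(u)=Z^{-1}\xi\,(p/\beta)^{u_L}F(u)\qquad(u_1=1). \tag{3}
$$

On the other words,

$$
F(0)=1,\qquad F(01v)=\xi F(1v),\qquad F(00v)=0. \tag{4}
$$

In particular, $F$ is summable. If the $M_{ij}$ are replaced by $n\times n$ matrices, (3) becomes a matrix product form of dimension $2n+1$. Two copies of the space record the preceding letter, and one further state starts the word.

On the levels $h\ge1$ the $M_{ij}$ are Toeplitz matrices. Their symbols, indexed by $i,j\in\{0,1\}$, form

$$
\mathsf m(z)=\xi\begin{pmatrix}q(q+z^{-1})&1\\ (q+z)(q+z^{-1})&q(q+z)\end{pmatrix}. \tag{5}
$$

Let $\Lambda(z)$ be the largest eigenvalue of the matrix $(|\mathsf m_{ij}(z)|)$. With $a=|q+z|$ and $b=|q+z^{-1}|$,

$$
\Lambda(z)=\frac\xi2\Big[q(a+b)+\sqrt{q^2(a-b)^2+4ab}\Big]. \tag{6}
$$

Thus $\Lambda(z)=\Lambda(\bar z)=\Lambda(1/z)$. On each circle about 0, $\Lambda$ decreases strictly with $|\arg z|$. Moreover,

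$$
\Lambda(z)=\xi(q+z)(q+z^{-1})\quad(z>0),\qquad \Lambda(z)=\xi(1+q)|q+z|\quad(|z|=1). \tag{7}
$$

For $s<1$, let $z_s\in(0,1)$ solve $\Lambda(z_s)=1$, and define

$$
K=\{0\}\cup\{z:0<|z|<1,\ \Lambda(z)\ge1\}. \tag{8}
$$

This is a compact union of circular arcs whose midpoints fill $[0,z_s]$. It contains a disc about 0. It does not contain $-q$, since $\Lambda(-q)=\xi p<1$.

A Blaschke product of degree $n$ is a product of $n$ factors $(z-w)/(1-\bar wz)$ with $|w|<1$, up to a constant of modulus one. The hyperbolic capacity of $K$ is

$$
\rho=\inf_B\ \max_{z\in K}|B(z)|^{1/\deg B}, \tag{9}
$$

where $B$ runs over nonconstant Blaschke products. Taking $B=z$ gives $\rho\le z_s<1$. Jensen's formula on a small circle gives $\rho>0$.

## 4 Optimal error below the critical line

**Theorem 1.** *Let $0<p<1$, $0<\beta\le1$ and $0<\alpha<\alpha_c$. Then $\lim_{d\to\infty}\varepsilon_d^{1/d}=\rho$, and real matrices attain this rate.*

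The rate does not depend on $\beta$. We prove the lower bound first. It rests on the following inequality, which also holds for $s=1$ and is derived in Appendix A.

**Proposition 1.** *Let $\Omega$ be a compact subset of the closed unit disc that avoids $0$ and $-q$. Let $w_1,\dots,w_n\in\Omega$ be distinct, with $\Lambda(w_k)>1$. For $d\le2n-6$,*

$$
1\le C_\Omega\,\varepsilon_d\left(\sum_{k=1}^n\frac1{\delta_k}\sqrt{\frac{1-|w_k|^2}{1-\Lambda(w_k)^{-1}}}\right)^{2},\qquad \delta_k=\prod_{l\ne k}\left|\frac{w_k-w_l}{1-\bar w_lw_k}\right|. \tag{10}
$$

Take $\Omega=K_\eta=\{z\in K:|z|\ge\eta,\ \Lambda(z)\ge1+\eta\}$. By the monotonicity of $\Lambda$, these sets are connected and converge to $K$ in the Hausdorff metric as $\eta\to0$.

Beurling's estimate [20] says that Brownian motion from $z\in K$ leaves the unit disc before hitting $K_\eta$ with probability at most $C\sqrt{\operatorname{dist}(z,K_\eta)/\operatorname{diam}K_\eta}$. Since $\ln|B|$ is subharmonic and nonpositive, it follows that

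$$
\max_K|B|\le\big(\max_{K_\eta}|B|\big)^{\theta}
$$

for every Blaschke product, where $\theta=\theta(\eta)\to1$.

Choose $w_1,\dots,w_n\in K_\eta$ to maximize $\prod_k\delta_k$. Then each $\delta_k$ is the maximum modulus on $K_\eta$ of a Blaschke product of degree $n-1$. Hence $\delta_k\ge\rho^{n/\theta}$, and (10) gives $\varepsilon_{2n-6}\ge c_\eta n^{-2}\rho^{2n/\theta}$. Letting $n\to\infty$ and then $\eta\to0$ proves the lower bound.

For the upper bound, let $\mathcal A$ be the Banach algebra of series $f=\sum f(u)[u]$ over nonempty words, with

$$
\|f\|=\sum_u|f(u)|,\qquad [ui]\,[jv]=\delta_{ij}[uiv].
$$

Its unit is $[0]+[1]$. Define

$$
\sum_{i,j}\mathsf m_{ij}(z)[ij]=A_-z^{-1}+A_0+A_+z=1-\sigma(z).
$$

The Neumann series shows that $\sigma(z)$ is invertible whenever $\Lambda(z)<1$.

Consider walks on $\mathbb Z$ starting at 0. The steps $-1,0,+1$ have weights $A_-,A_0,A_+$, multiplied in order. Let $N_\pm$ be the total weight of walks that end at 0 and stay in $\pm\mathbb Z_{\ge0}$. Put

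$$
G_\mp=N_\pm A_\mp,\qquad R_\pm=A_\pm N_\pm,\qquad Q_\pm=A_\pm N_\pm A_\mp,\qquad \Delta=1-A_0-Q_+-Q_-.
$$

Thus $G_\pm$ counts first passages to $\pm1$, and $Q_\pm$ counts excursions from 0. These series converge for $s<1$, because $\Lambda(1)=s$. We regard them as functions of $s$ at fixed $p$. Appendix B gives

$$
\sigma(z^{\pm1})=(1-zR_\pm)N_\pm^{-1}(1-G_\mp/z),\qquad \Delta G_\pm=R_\pm\Delta, \tag{11}
$$

and, uniformly for $s<1$ bounded away from zero,

$$
\|G_\pm^h\|,\ \|R_\pm^h\|\le Cz_s^h,\qquad \|Q_\pm(1)-Q_\pm(s)\|\le C\sqrt{1-s}. \tag{12}
$$

Decomposing at the visits to level 0, we obtain

$$
\sum_uF(u)[u]=\Big(1-A_*-\frac p\beta Q_+\Big)^{-1},\qquad A_*=\sum_{i,j}\langle0|M_{ij}|0\rangle[ij]. \tag{13}
$$

We now construct the finite matrices. Let $B(z)=\sum_{h\ge2}B_hz^h$ be a Blaschke product of degree $n$ with real coefficients. The vectors

$$
\mathbf b_k=\sum_hB_h|h+k\rangle,\qquad k\ge0,
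$$

are orthonormal. Their orthogonal complement in $\ell^2$ has dimension $n$ and contains $|0\rangle$ and $|1\rangle$. We compress each $M_{ij}$ to this complement by orthogonal projection. The resulting error has an exact expression, derived in Appendix B.

**Proposition 2.** *Let $s<1$ and $\|B(G_\pm)\|\le1/2$. The compression replaces $Q_+$ in (13) by a series $\tilde Q$ with*

$$
Q_+-\tilde Q=\Delta\sum_{k\ge1}\big[B(G_+)B(G_-)\big]^k. \tag{14}
$$

Inversion in $\mathcal A$ is locally Lipschitz, and $\varepsilon_d\le1$ always holds. Therefore

$$
\varepsilon_{2n+1}\le C\|Q_+-\tilde Q\|. \tag{15}
$$

The spectra of $G_\pm$ lie in $K$. Indeed, (12) places them in the open unit disc. For $z$ in the disc outside $K$, both $\sigma(z^{\pm1})$ and $1-zR_\pm$ are invertible. By (11), so is $1-G_\mp/z$.

Take any Blaschke product $B_*$ of degree $m$, and set $B(z)=z^2\big[B_*(z)\overline{B_*(\bar z)}\big]^k$. The spectral radius formula gives $\|B(G_\pm)\|\le(\max_K|B_*|+o(1))^{2k}$ as $k\to\infty$. Hence

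$$
\varepsilon_{4mk+5}\le C\big(\max_K|B_*|+o(1)\big)^{4k}.
$$

Taking the infimum over $B_*$ completes the proof of Theorem 1. ∎

## 5 Case $\alpha=\alpha_c$

**Theorem 2.** *Let $0<p<1$, $1-q<\beta\le1$ and $\alpha=(1-q)/2$. Then*

$$
\lim_{d\to\infty}\frac{\ln(1/\varepsilon_d)}{\sqrt d}=\sqrt{2\pi\kappa}=1.966\ldots,\qquad \kappa=\arctan\frac1{\sqrt2}.
$$

*Real matrices attain this rate.*

The constant comes from a corner of $K$. Put $\lambda=(1-z)/(1+z)$, which maps the disc to the right half-plane. Near $\lambda=0$, the function $\Lambda$ is real analytic and even in each of $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$. Hence (7) gives, for $s=1$,

$$
\Lambda=1+\frac{2q}{(1+q)^2}\big[2(\operatorname{Re}\lambda)^2-(\operatorname{Im}\lambda)^2\big]+O(|\lambda|^4). \tag{16}
$$

Thus $K$ reaches the unit circle at $z=1$, where it has half-angle $\arctan\sqrt2=\pi/2-\kappa$.

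Fix $\phi\in(0,\pi/2)$. For large $n$ define

$$
\gamma=\sqrt{8\pi(\pi/2-\phi)},\qquad \ell=\gamma\sqrt n,\qquad \lambda_k^\pm=e^{\gamma\sqrt k-\ell\pm i\phi}\quad(1\le k\le n),
$$

and let $\Pi(\lambda)=\prod_{k,\pm}(\lambda-\lambda_k^\pm)/(\lambda+\lambda_k^\mp)$. Appendix C shows that

$$
|\Pi(\lambda)|\le\ell^Ce^{C\ell|\lambda|}\big(e^\ell|\lambda|\big)^{-1/2}\qquad(|\arg\lambda|\le\phi,\ 0<|\lambda|\le1). \tag{17}
$$

At each zero $\lambda$, the product $\Pi^\circ$ with the vanishing factor omitted satisfies

$$
|\Pi^\circ(\lambda)|\ge\ell^{-C}\big(e^\ell|\lambda|\big)^{-1/2}. \tag{18}
$$

For the lower bound, take $\phi<\pi/2-\kappa$. Apply Proposition 1 to the $2n$ points with coordinates $\lambda=r_0\lambda_k^\pm$, where $r_0$ is a small constant. At these points $1-|w|^2\asymp|\lambda|$, and $1-\Lambda^{-1}\asymp|\lambda|^2$ by (16). The products $\delta_k$ are unchanged by the dilation $r_0$. By (18), every term of the sum in (10) is at most $\ell^Ce^{\ell/2}$. Therefore

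$$
\varepsilon_{4n-6}\ge\ell^{-C}e^{-\ell}. \tag{19}
$$

For the upper bound, take $\phi>\pi/2-\kappa$. We use the construction of Section 4 at a value $s_0<1$, but keep the entries $\langle0|M_{ij}|0\rangle$ at their critical values. By (12) and (13),

$$
\varepsilon_{2\deg B+1}\le C\sqrt{1-s_0}+C\|Q_+(s_0)-\tilde Q(s_0)\|. \tag{20}
$$

Put $r=e^{-\ell+\sqrt\ell}$, $1-s_0=C_0r^2$, and

$$
U=\{|z|<r_1\}\cup\{z:|\arg\lambda|<\phi,\ r<|\lambda|<1\}.
$$

Fix $r_1\in(q,1)$ close to 1, and consider a point of the closed disc outside $U$. If $|\lambda|>r$, then (7) and (16) bound the critical $\Lambda$ by $1-c|1-z|^2$. If $|\lambda|\le r$, it is at most $1+Cr^2$. Since $\Lambda$ is proportional to $s$, a large fixed $C_0$ ensures

$$
1-\Lambda(z)\ge c\nu^2,\qquad \nu:=\sqrt{|1-z|^2+1-s}, \tag{21}
$$

for all such points and all $s\in[1/2,s_0]$. In particular, $U$ contains the spectra of $G_\pm(s_0)$. Appendix D shows that, for $z\in\partial U$ and the same range of $s$,

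$$
\|(z-G_\pm)^{-1}\|,\ \|(z-R_\pm)^{-1}\|\le C/\nu,\qquad \|\Delta(z-G_\pm)^{-1}\|\le C\ell. \tag{22}
$$

Choose $B(z)=z^m\Pi(\lambda)$ with $m=\lceil C_1\ell\rceil$. This Blaschke product has real coefficients. For large $C_1$, the factor $z^m$ cancels $e^{C\ell|\lambda|}$ in (17) and has modulus at most $e^{-\ell}$ on $|z|=r_1$. Thus

$$
|B(z)|\le\ell^Ce^{-\ell/2}|1-z|^{-1/2}\qquad(z\in\partial U). \tag{23}
$$

Set $s=s_0$. Cauchy's formula on $\partial U$ gives $\|B(G_\pm)\|\le\ell^Ce^{-\ell/2}r^{-1/2}\to0$, so Proposition 2 applies. Next, (11) gives

$$
\Delta(z-G_+)^{-1}(z'-G_-)^{-1}=(z-R_+)^{-1}\Delta(z'-G_-)^{-1}.
$$

By (22), the left side has norm at most $C\ell/|1-z'|$, and the right side at most $C\ell/|1-z|$. We use the geometric mean of these bounds. Together with (23), it yields

$$
\|\Delta B(G_+)B(G_-)\|\le\ell^Ce^{-\ell}\left(\oint_{\partial U}\frac{|dz|}{|1-z|}\right)^2\le\ell^{C'}e^{-\ell}.
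$$

Equations (14) and (20) now give

$$
\varepsilon_{4n+O(\sqrt n)}\le e^{-\ell+o(\ell)}. \tag{24}
$$

Finally, $\ell^2=2\pi(\pi/2-\phi)\cdot4n$. Letting $\phi\to\pi/2-\kappa$ in (19) and (24) proves Theorem 2. ∎

## 6 Case of nonnegative matrices

**Theorem 3.** *Under the assumptions of Theorem 2, there is a constant $C$ such that $d^{-C}\le\varepsilon_d^+\le C/d$ for all large $d$.*

The upper bound comes from $B(z)=z^n$, which simply deletes the levels $h\ge n$; see the end of Appendix B.

For the lower bound, let $P_L$ be the stationary state conditioned on length $L$. By [1], this is the stationary state of the open TASEP on $L$ sites with entry probability 1, conditioned on its leftmost site being occupied. Appendix E proves that $P(|u|=L)\asymp L^{-3/2}$, together with the following statement.

**Proposition 3.** *Under the assumptions of Theorem 2, there is $c>0$ such that the following holds for all large $L$. Let $\tilde P_L$ be a probability distribution on words of length $L$, given by nonnegative vectors and nonnegative $d\times d$ matrices that may depend on the site. If $\|\tilde P_L-P_L\|_1\le L^{-2}$, then $d>L^c$.*

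Suppose $\varepsilon_d^+<L^{-4}$. Restricting an approximation to length $L$ and normalizing it gives an error $O(L^{-5/2})$, so $d>L^c$. The choice $L=\lceil d^{1/c}\rceil$ therefore proves Theorem 3. ∎

By Theorem 2, real matrices of dimension $O(\ln^2L)$ reach the accuracy required in Proposition 3.

## 7 Conclusion

For $0<p<1$, we have found the optimal rate of approximation by site-independent finite matrices wherever the stationary state exists. Below the critical line, the rate is the capacity of the set (8). On the straight part, this set touches the unit circle, and the angle of contact fixes the constant. Requiring nonnegative entries there raises the dimension from order $\ln^2(1/\varepsilon)$ to a power of $1/\varepsilon$.

We have not determined that power. It remains open whether $\varepsilon_d^+\asymp1/d$, which would make plain truncation optimal in order among nonnegative forms.

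## Appendix A. Derivation of Proposition 1

We first show that $\mathcal M=(M_{ij})$, acting on $\ell^2\oplus\ell^2$, has spectral radius at most 1. We have

$$
\mathcal M/\xi+p=\begin{pmatrix}1\\D_1+p\end{pmatrix}\begin{pmatrix}E_1+p&1\end{pmatrix},
$$

and the product in the opposite order is $T+p$. Hence $\operatorname{spec}\mathcal M\subset\xi(\{-p\}\cup\operatorname{spec}T)$.

Put $z=1$ if $\mu<1$, and $z=1/\mu$ otherwise. The positive vector $f=(\sqrt{\beta/p},z,z^2,\dots)^{\mathsf T}$ satisfies $Tf\le(1+qz)(1+q/z)f$. Since $T$ is symmetric and nonnegative, Schur's test and (1) give $\xi\|T\|\le1$. Also $\xi p<1$.

Next let $w\in\Omega$ with $\Lambda(w)>1$. Then $|w|<1$ by (7). Put $\mathbf k_w=(1,w,w^2,\dots)^{\mathsf T}$. We claim that, for $j=0,1$,

$$
\mathbf k_w=\sum_{v\text{ beginning with }j}c_{j,w}(v)M(v)|0\rangle,\qquad |c_{j,w}(v)|\le C_\Omega\Lambda(w)^{-|v|}. \tag{25}
$$

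Let $(y_0,y_1)$ be a normalized positive eigenvector of $(|\mathsf m_{ij}(w)|)$. Its entries are bounded below on $\Omega$. Set

$$
t_{ij}=\frac{|\mathsf m_{ij}(w)|}{\Lambda(w)\mathsf m_{ij}(w)},\qquad \mathcal M_t=(t_{ij}M_{ij}),\qquad \Psi=(y_0\mathbf k_w,y_1\mathbf k_w).
$$

The vector $e=(1-\mathcal M_t)\Psi$ is uniformly bounded and supported on levels 0 and 1. Since $|t_{ij}|=1/\Lambda(w)<1$, we have $\Psi=\sum_{m\ge0}\mathcal M_t^me$. Each component $e_i$ is a bounded combination of $|0\rangle$ and $M_{i0}|0\rangle$. Expanding the powers gives (25).

Apply the same argument to rows, using $\mathsf m(1/w)$ and the vectors $\langle0|$, $\langle0|M_{1i}$. It expresses $\mathbf k_w^{\mathsf T}$ as $\sum c'_{i,w}(u)\langle0|M(u)$ over words ending with $i$, with the same bound on the coefficients. We obtain the $2n\times2n$ matrix

$$
\mathsf H_{(i,k),(j,l)}=\sum_{u,v}c'_{i,\bar w_k}(u)\,c_{j,w_l}(v)\,F(uv)=\mathbf k_{\bar w_k}^{\mathsf T}M_{ij}\mathbf k_{w_l}. \tag{26}
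$$

Now let $\tilde P$ have dimension $d$ and error $\varepsilon$. Define $\tilde F$ from it by (3) and (4). Then $\sum|F-\tilde F|\le C\varepsilon$. The matrix $(\tilde F(uv))$, indexed by nonempty words, has rank at most $d+1$. Indeed, the rows beginning with 1 span at most $d$ dimensions, and only the row $u=0$ can add another.

Replacing $F$ by $\tilde F$ in the sum in (26) thus gives a matrix $\tilde{\mathsf H}$ of rank at most $d+1$. Put $x_k=(1-\Lambda(w_k)^{-1})^{-1/2}$. Summing over the possible cuts of each word gives

$$
|(\mathsf H-\tilde{\mathsf H})_{(i,k),(j,l)}|\le C\varepsilon\min(x_k^2,x_l^2)\le C\varepsilon x_kx_l.
$$

Let $\mathsf C_{kl}=1/(1-\bar w_kw_l)$. The vector $M_{ij}\mathbf k_w-\mathsf m_{ij}(w)\mathbf k_w$ is supported on levels 0 and 1. Hence $\mathsf H$ differs from $(\mathsf C_{kl}\mathsf m_{ij}(w_l))$ by a matrix of rank at most 4.

The determinant $\det\mathsf m(w)=-p\xi^2(q+w)(q+w^{-1})$ is bounded away from zero on $\Omega$. Multiply on the right by the blocks $\mathsf m(w_l)^{-1}$. We find that $I_2\otimes\mathsf C-\mathsf E$ has rank at most $d+5<2n$, for some $\mathsf E$ with entries bounded by $C\varepsilon x_kx_l$. Consequently $(I_2\otimes\mathsf C^{-1})\mathsf E$ has eigenvalue 1.

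Cauchy's determinant formula gives $(\mathsf C^{-1})_{kk}=a_k^2$, where $a_k=\sqrt{1-|w_k|^2}/\delta_k$. Positive definiteness gives $|(\mathsf C^{-1})_{kl}|\le a_ka_l$. Thus $(I_2\otimes\mathsf C^{-1})\mathsf E$ is dominated entrywise by a rank-one matrix with trace $C\varepsilon(\sum_ka_kx_k)^2$. This trace must be at least 1, which is (10).

## Appendix B. Derivation of (11), (12) and Proposition 2

Decomposition into excursions gives $N_\pm^{-1}=1-A_0-Q_\pm$. The first identity in (11) follows by expansion. Let $\Gamma(h)$ be the weight of all walks from 0 to $h$. Cutting at first visits, or at last visits, gives

$$
\Gamma(\pm h)=G_\pm^h\Delta^{-1}=\Delta^{-1}R_\pm^h\qquad(h\ge0).
$$

This proves the second identity.

For $f\in\mathcal A$, let $\bar f_{ij}$ be the sum of its coefficients on words beginning with $i$ and ending with $j$. The map $f\mapsto\bar f$ is a homomorphism into $2\times2$ matrices. For $f\ge0$, the norm $\|f\|$ is the sum of the entries of $\bar f$.

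For $z>0$, the matrix $\mathsf m(z)$ has positive right and left eigenvectors $y(z)=(1,1+qz)^{\mathsf T}$ and $y^*(z)=(1+q/z,1)$. The function $h\mapsto z_s^hy(z_s)$ is therefore harmonic for the step weights $\bar A_-,\bar A_0,\bar A_+$. It is bounded on $h\ge-1$, and walks of $m$ steps have total weight $O(s^m)$. Stopping at $-1$ gives

$$
\bar G_-\,y(z_s)=z_s\,y(z_s).
$$

This proves $\|G_-^h\|\le Cz_s^h$. The coefficients of $G_-$ increase with $s$, so the identity extends to $s=1$. Since $1-z_s\asymp\sqrt{1-s}$, we get $(\bar G_-(1)-\bar G_-(s))y(1)=O(\sqrt{1-s})$. Positivity and $Q_+=A_+G_-$ give the bound for $Q_+$. For $G_+$ and $Q_-$ we reflect the levels. For $R_\pm$ we read the walks backwards and use $y^*$. This proves (12).

We turn to Proposition 2. Let $\mathbf A$ be the restriction of $\sum M_{ij}[ij]$ to the levels $h\ge1$, and let $\mathcal G=(1-\mathbf A)^{-1}$. Subtracting the walks that visit 0 gives

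$$
\mathcal G(h,h')=\Gamma(h'-h)-G_-^hG_+^{h'}\Delta^{-1}.
$$

Also $A_+\mathcal G(1,h)=R_+^h$ and $\mathcal G(h,1)A_-=G_-^h$. Since $|B|=1$ on the unit circle, $\sum_hB_hB_{h+k}=\delta_{k0}$. Hence

$$
\langle\mathbf b_0|\mathcal G|\mathbf b_0\rangle=\big(1-B(G_-)B(G_+)\big)\Delta^{-1}.
$$

For $k\ge1$, a shift by one level takes $\mathbf b_k$ to $\mathbf b_{k\pm1}$. Deleting the single direction $\mathbf b_0$ therefore decouples our finite-dimensional space from all the other $\mathbf b_k$. The Schur complement formula for this deletion, applied to formal series, gives

$$
\begin{aligned}
Q_+-\tilde Q&=A_+\langle1|\mathcal G|\mathbf b_0\rangle\,\langle\mathbf b_0|\mathcal G|\mathbf b_0\rangle^{-1}\langle\mathbf b_0|\mathcal G|1\rangle A_-\\
&=B(R_+)\,\Delta\,\big(1-B(G_-)B(G_+)\big)^{-1}B(G_-).
\end{aligned}
$$

Using $B(R_+)\Delta=\Delta B(G_+)$, we obtain (14). The series converges in $\mathcal A$ by hypothesis.

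Finally, take $B=z^n$ and $1-s_0=C_2/n^2$. Choose $C_2$ so large that (12) gives $\|G_\pm^n\|\le1/2$. At $s=1$ we have $y^*(1)\bar R_\pm=y^*(1)$, and hence

$$
y^*(1)\bar\Delta=y^*(1)(1-\mathsf m(1))=0.
$$

By (12), this row vector is $O(1/n)$ at $s=s_0$. The series $Q_+-\tilde Q$ counts excursions reaching level $n$, so it is nonnegative. Equation (14) now shows that its norm is $O(1/n)$. The truncated matrices are nonnegative, and (20) gives $\varepsilon_{2n+1}^+\le C/n$.

## Appendix C. Derivation of (17) and (18)

Write $\lambda=e^{x-\ell+i\vartheta}$ with $|\vartheta|\le\phi$. For $x<0$, (17) follows from $|\Pi|\le1$. Assume $0\le x\le\ell$. Then $-\ln|\Pi(\lambda)|=\sum_kg(x-\gamma\sqrt k)$, where

$$
g(v)=\frac12\sum_\pm\ln\left(1+\frac{2\cos\vartheta\cos\phi}{\cosh v-\cos(\vartheta\pm\phi)}\right).
$$

This function is positive, even, decreasing in $|v|$, and at most $2\ln\coth(|v|/2)$. Differentiation under the integral shows that

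$$
\int_{\mathbb R}\ln\frac{\cosh v+\cos a}{\cosh v+\cos b}\,dv=b^2-a^2\qquad(0\le a,b\le\pi).
$$

Hence $\int g=\pi^2-2\pi\phi=\gamma^2/4$.

The points $\gamma\sqrt k$ are at least $\gamma^2/(2\ell)$ apart. Put $g_*=\min\{g,\,g(\gamma^2/(2\ell))\}$. It has total variation $O(\ln\ell)$, and $\int(g-g_*)=O(\ell^{-1}\ln\ell)$. The counting function of the points differs from $t^2/\gamma^2$ by at most 1 on $[0,\ell]$. Therefore

$$
\sum_kg_*(x-\gamma\sqrt k)=\int_0^\ell g(x-t)\frac{2t}{\gamma^2}\,dt+O(\ln\ell).
$$

The integral over all of $\mathbb R$ equals $x/2$. The part $t<0$ is $O(1)$, and the part $t>\ell$ lies between 0 and $C\ell e^{x-\ell}$. Thus

$$
\frac x2-C\ell|\lambda|-C\ln\ell\le\sum_kg_*(x-\gamma\sqrt k)\le\frac x2+C\ln\ell.
$$

The left inequality gives (17), since $g\ge g_*$. At a zero $\lambda_k^\pm$, the terms with index different from $k$ have $g=g_*$, and the conjugate zero contributes the factor $\sin\phi$. The right inequality then gives (18).

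## Appendix D. Derivation of (22)

Let $z\in\partial U$. There $|z|\ge r_1$ and $1-|z|\asymp|1-z|$. The entries of $(|\mathsf m_{ij}(z^{\pm1})|)$ are bounded above and below, so (21) gives

$$
\|\sigma(z^{\pm1})^{-1}\|\le C\nu^{-2}.
$$

Write $\sigma=\sigma(z)$ and $Y=(1-G_-/z)^{-1}$. By (11),

$$
\sigma Y=1-A_0-Q_+-zA_+. \tag{27}
$$

If $\nu$ is bounded below, this already bounds $Y$ and $\Delta Y$.

Otherwise define $s'\in[1/2,s]$ by $1-s'=C_3\nu^2$, with $C_3\ge4$ so large that $z_{s'}\le|z|-\nu$. Primes will denote values at $s'$. The Neumann series and (12) give $\|Y'\|\le C/\nu$. Also $\|Q_\pm-Q_\pm'\|\le C\nu$ and $\|\sigma-\sigma'\|\le C\nu^2$. By (27),

$$
\|\sigma(Y-Y')\|\le\|\sigma Y-\sigma'Y'\|+\|(\sigma'-\sigma)Y'\|\le C\nu. \tag{28}
$$

It follows that $\|Y\|\le C/\nu$. Reflecting the levels, or reversing the order of all products, gives the same bound for $G_+$ and $R_\pm$.

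For the last bound in (22), we use

$$
\Delta\sigma^{-1}=(1-zR_+)^{-1}+(1-R_-/z)^{-1}-1.
$$

To check this, multiply on the right by $\sigma$ and use the two factorizations in (11). The first term has norm at most $C/(1-|z|z_s)\le C/\nu$, and the second was just bounded. Together with (28), this gives

$$
\|\Delta Y-\Delta'Y'\|\le\|\Delta\sigma^{-1}\|\,\|\sigma(Y-Y')\|+\|\Delta-\Delta'\|\,\|Y'\|\le C.
$$

Passing from $s$ to $s'$ at least doubles $\nu$, and initially $\nu\ge ce^{-\ell}$. After $O(\ell)$ such steps, $\nu$ is bounded below. Hence $\|\Delta Y\|\le C\ell$. Reflection gives the bound for $G_+$.

## Appendix E. Derivation of Proposition 3

For an interval $I$ of positions, let $\Sigma_I=\sum_{t\in I}(2u_t-1)$. Write $\Sigma$ for the sum over the whole word. Let $\pi_0$ be the stationary binary Markov chain that repeats its letter with probability $q/(1+q)$. Under $\pi_0$, and given either preceding letter, $\Sigma_I/\sqrt{|I|}$ is uniformly sub-Gaussian and asymptotically normal with variance $q$.

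We first establish

$$
P(|u|=L)\asymp L^{-3/2},\qquad \operatorname{Var}_{P_L}\Sigma\sim\frac{qL}2,\qquad P_L\le CL^{3/2}\pi_0. \tag{29}
$$

By [1], the generating function of the stationary weights, with an extra factor $\zeta$ per particle, is $(1-p\mathcal Y/\beta)^{-1}$. Here $\mathcal X=(1+p\xi)(1+p\xi\zeta)$ and

$$
\mathcal Y=\frac{\mathcal X-\xi(1-\zeta)-\sqrt{\big(\mathcal X-\xi(1+\sqrt\zeta)^2\big)\big(\mathcal X-\xi(1-\sqrt\zeta)^2\big)}}{2(1+p\xi\zeta)}.
$$

Set $\xi=\eta e^{-t}$ and $\zeta=e^{2t}$, so that a word receives the factor $\eta^Le^{t\Sigma}$. Since $\beta>1-q$, the only dominant singularity for $t$ near 0 is a square-root branch point. It is located at

$$
\eta^{-1}+p^2\eta=2+2q^2\cosh t,\qquad \eta(0)=(1+q)^{-2}.
$$

For such an analytically moving branch point, the $L$th coefficient at $t=0$ has order $L^{-3/2}\eta(0)^{-L}$, and the variance is $-L(\ln\eta)''(0)+O(1)$ [21, Theorem IX.12]. Since $-(\ln\eta)''(0)=q/2$, the first two assertions follow.

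The relations (2) determine $F$. They also hold for the purely Toeplitz versions of $D_1,E_1$, with the boundary vectors replaced by $(1+q\mu)\sum(-q)^h\langle h|$ and $\sum\mu^h|h\rangle$. These vectors lie in $\ell^2$ and have pairing 1. Taking operator norms gives $F(u)\le C\prod_t\mathsf m_{u_tu_{t+1}}(1)\le C\pi_0(u)$, which proves the third assertion.

From now on, probabilities refer to $\tilde P_L$. The words with $\tilde P_L>2P_L$ have total probability at most $2L^{-2}$, and $\ln(\tilde P_L/\pi_0)\le CL$ everywhere. Thus (29) and the assumed error bound give

$$
\operatorname{Var}\Sigma\le\tfrac12qL+o(L),\qquad D(\tilde P_L\|\pi_0)\le C\ln L, \tag{30}
$$

where $D$ is relative entropy.

By nonnegativity, the terms of the matrix product define a joint distribution of letters and matrix indices. Let $\omega_t$ consist of $u_t$ and the index following it. Then $(\omega_t)$ is a Markov chain with at most $2d$ states.

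For $I=(a,b]$ with $a\ge1$, and a random variable $W$, let $\mathcal D(I\mid W)$ be the expected relative entropy of the law of $u_I$ given $(u_a,W)$, with respect to $\pi_0(\cdot\mid u_a)$. Adding a conditioning variable $W'$ increases it by the mutual information $\mathcal I(u_I;W'\mid u_a,W)$. By the chain rule and convexity,

$$
\sum_j\mathcal D(I_j\mid W)\le\mathcal D(I\mid W)\qquad\text{for disjoint intervals }I_j\subset I. \tag{31}
$$

Fix a large integer $k$. Put $m_j=k^j$, and let $J$ be maximal with $m_J\le\sqrt L$. A *window* of scale $j\in\{1,\dots,J\}$ is an interval $(a,b]\subset(1,L]$ of length $m_j$. Its *core* is $I=(a+m_{j-1},\,b-m_{j-1}]$. With $H$ denoting entropy, the Markov property gives

$$
\begin{aligned}
\mathcal D(I\mid\omega_a,\omega_b)&\le\mathcal D(I\mid\omega_b)+\mathcal I(\omega_a;\omega_{a+m_{j-1}}\mid\omega_b)\\
&=\mathcal D(I\mid\omega_b)+H(\omega_a\mid\omega_{a+m_j})-H(\omega_a\mid\omega_{a+m_{j-1}}).
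\end{aligned}
$$

Sum this over all windows of all scales. For fixed $a$, the entropy differences telescope to at most $\ln(2d)$. For fixed $b$, the cores are disjoint, so the first terms total at most

$$
\ln(2d)+\mathcal D\big((\max(1,b-m_J),b]\big).
$$

By (30) and (31), the last quantities sum over $b$ to at most $Cm_J\ln L=o(L)$. The whole sum is therefore at most $3L\ln(2d)$ for large $L$.

Suppose $d\le L^c$. By averaging, there is a scale $j>J/2$ and a residue class of endpoints modulo $m_j$ for which the mean of $\mathcal D(I\mid\omega_a,\omega_b)$ is at most $Cc\ln k+o(1)$. Here $C$ is independent of $k$. These windows tile all but $O(\sqrt L)$ positions. Given the states at all their endpoints, they and the leftover pieces are independent. Hence

$$
\operatorname{Var}\Sigma\ge\sum_{\text{windows}}\mathbb E\operatorname{Var}(\Sigma_{(a,b]}\mid\omega_a,\omega_b). \tag{32}
$$

Choose $c$ small after fixing $k$. Condition further on the letter preceding a core, which can only lower the expected variance. By Pinsker's inequality, the conditional law of the core is close in total variation to its law under $\pi_0$, except for a small proportion of windows and conditioning values. Variance is lower semicontinuous under weak convergence. The central limit theorem therefore gives, for large $L$,

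$$
\sum_{\text{cores}}\mathbb E\operatorname{Var}(\Sigma_I\mid\omega_a,\omega_b)\ge0.99\,(1-2/k)\,qL.
$$

For each of the two remaining pieces $I'$ of a window, sub-Gaussianity and the entropy inequality give $\mathbb E\Sigma_{I'}^2\le C|I'|(1+\mathcal D(I'))$. By (30) and (31), these second moments total at most $CL/k+o(L)$.

For $k$ large, the triangle inequality in $L^2$ now makes the right side of (32) at least $0.9\,qL$. This contradicts (30) and proves Proposition 3.
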